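# Minimax Regret for Nonstochastic Linear Partial Monitoring with a Hidden Low-Dimensional Loss Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals in nonstochastic linear partial monitoring are noiseless, so the adversary has to move the loss vector to conceal the best action. We ask in how many dimensions it has to move. We consider losses confined to an unknown $r$-dimensional affine subspace, in games where the learner plays a tuple of $n$ out of $k$ arms and observes prescribed linear combinations of their losses. For every such game, we determine the coefficient of $\sqrt T$ in the minimax regret, up to logarithms and a factor polynomial in $n$ and $r$. It is the value of an extremal problem about point configurations in $\mathbb R^r$. For bandits, $r=1$ already forces the worst-case rate $\sqrt{kT}$. For dueling bandits, which have the same worst-case rate, the answer is $k^{(1/2-1/r)_+}\sqrt T$. For duels between teams of $h$ arms, the exponent is $(1/2-h/r)_+$, and the hard instances are Sidon sets. A single exploration-by-optimization policy attains all these rates without knowing $r$.

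## 1 Introduction

A partial monitoring game separates what the learner pays from what it sees. In the linear version [2, 3], each action has a feature vector $x$ and an observation matrix $M$. Playing it against a loss vector $\ell_t\in\mathbb R^d$ costs $\langle x,\ell_t\rangle$ and reveals $M^\top\ell_t$. Di Gennaro, Eldowa and Cesa-Bianchi [1] studied this model for adversarial sequences $\ell_1,\dots,\ell_T$ and proved regret bounds that depend explicitly on the game. Two of their examples, linear bandits and linear dueling bandits with $k$ arms, receive the same guarantee $O(\sqrt{dT\log k})$.

No noise is added to the signals in this model. In an observable game, a constant sequence is found out within $d$ rounds, so the growth of the regret with $T$ is due to the motion of $\ell_t$. The loss space in [1] is full-dimensional, but the sharp lower bound given there for bandits with ill-conditioned observers uses very little of it. Before truncation, the losses have the form $\theta+z_t\mathbf 1$ and lie on a line. A duel cancels this motion exactly. This suggests a question:

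> How does the regret depend on the number $r$ of dimensions in which the losses move, when the learner does not know the subspace containing them?

If the subspace is known, one can rewrite the game in dimension $r+1$, and the polynomial dependence on $d$ disappears. Under full information, hiding the subspace makes little difference [5, 6]. Under bandit feedback, hiding a line already restores the worst-case rate. We show that duels behave in neither way. Two hidden dimensions are almost harmless, and each further dimension raises the exponent of $k$.

### 1.1 Contributions

We work with *tuple games*, a class containing linear bandits, linear dueling bandits and multi-point feedback. For each of them, Proposition 1 and Theorem 2 identify the leading term of the minimax regret through a geometric quantity that we call the *spread*. With $k$ unrelated arms, fixed $n$ and $r$, and $T\ge k^{2n+2}$, we obtain the following rates, up to logarithms.

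| Feedback | Minimax regret divided by $\sqrt T$ |
|---|---|
| Loss of one arm | $k^{1/2}$ |
| Difference between two arms | $k^{(1/2-1/r)_+}$ |
| Losses of two arms ($r\ge2$) | $k^{(1/2-1/(r-1))_+}$ |
| Difference between two teams of $h$ arms | $k^{(1/2-h/r)_+}$ |
| All differences among $n$ arms ($r\ge n-1$) | between $k^{(1/2-\frac{n-1}{r-n+2})_+}$ and $k^{(1/2-\lfloor n/2\rfloor/r)_+}$ |

The gap in the last row concerns only the evaluation of the spread, which there is a problem of Heilbronn type. For arms with features in $\mathbb R^d$, the upper bounds on the leading term hold with $d$ in place of $k$.

All the upper bounds follow from a guarantee that holds for every loss sequence (Theorem 1). The lower bound holds even if the direction of the subspace is revealed. Thus the polynomial dependence on $k$ in the leading term is caused by the unknown offset alone.

### 1.2 Additional related works

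Hazan et al. [5] introduced experts with an unknown low-rank loss matrix, and Koren and Livni [6] obtained regret $\tilde O(\sqrt{rT})$ for that problem. Cohen and Mannor [11] gave bounds in terms of unknown covering numbers of the experts. These works use full information.

Gerchinovitz and Lattimore [7] used a common random shift to show that a small range of losses does not help a bandit learner. Cohen, Hazan and Koren [8] used the same device for combinatorial bandits. Cesa-Bianchi and Shamir [10] circumvent the obstruction with side information.

The closest work is that of Thune and Seldin [9]. They show that one additional observation per round gives a leading term $\varepsilon\sqrt{kT\log k}$ when the losses within each round differ by at most $\varepsilon$. In our setting $\varepsilon$ can be of order one even for $r=1$. Their bound, like those of [1, 14], then grows as $\sqrt{kT}$, and we know of no earlier bound with a smaller exponent. Feedback on several actions has also been used to exploit a *known* metric or order [12, 13, 22]. Here the relevant metric must be learned.

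Our policy follows the exploration-by-optimization method [4] and uses the anchored least-squares estimator of [1]. Centering the observations goes back to Hazan and Kale [15], and the regularizer is that of Bubeck, Cohen and Li [16]. The new steps are the optimistic learning of a scale for each signal and the analysis of the resulting design problem by restricted invertibility [17, 18].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^r$ for the Euclidean unit ball of $\mathbb R^r$, and $\|v\|_A^2=v^\top Av$. The Frobenius norm is $\|\cdot\|_F$, the pseudoinverse of $A$ is $A^\dagger$, and $\Delta(S)$ is the set of distributions on $S$. The symbol $\lesssim$ hides a universal constant, while $\tilde O$ and $\tilde\Theta$ also hide powers of $L:=\log(nkT)$.

### 2.1 Problem setting

There are $k\ge2$ arms, whose features $x_1,\dots,x_k$ span $\mathbb R^d$ and form the columns of a matrix $H$. An oblivious adversary chooses $\ell_1,\dots,\ell_T$, with $T\ge2$, such that $y_t:=H^\top\ell_t\in[-1,1]^k$.

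A *tuple game* is specified by a nonzero subspace $\mathcal P\subseteq\mathbb R^n$, called its *pattern*. The actions are the tuples $\mathbf a=(a_1,\dots,a_n)\in\mathcal A:=[k]^n$, with repetitions allowed. Playing $\mathbf a$ costs $\frac1n\sum_i y_t(a_i)$ and reveals $\sum_i w_iy_t(a_i)$ for every $w\in\mathcal P$. Equivalently, it reveals $\langle v,y_t\rangle$ for every $v$ in
$$\mathcal V_{\mathbf a}:=\Big\{\sum_{i=1}^n w_ie_{a_i}: w\in\mathcal P\Big\}\subseteq\mathbb R^k .$$

Let the columns of $E_{\mathbf a}$ be an orthonormal basis, possibly empty, of $\mathcal V_{\mathbf a}$. This is a linear partial monitoring game with observation matrices $M_{\mathbf a}=HE_{\mathbf a}$. If $A_t$ is the action in round $t$, the signal is $\phi_t=M_{A_t}^\top\ell_t=E_{A_t}^\top y_t$, and $\|\phi_t\|\le\sqrt n$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\frac1n\sum_{i=1}^n y_t(A_{t,i})-\min_{a\in[k]}\sum_{t=1}^Ty_t(a).$$

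A sequence has *dimension at most $r$* if the affine hull of $y_1,\dots,y_T$ does. We denote by $R_T^*(k,r)$ the minimax regret over such sequences when $H=I_k$.

For $S\subseteq[k]$, the *contrasts on $S$* are the elements of $\mathcal V(S):=\bigcup_{\mathbf a\in S^n}\mathcal V_{\mathbf a}$. For distinct arms $a$ and $b$,
$$e_a-e_b\in\mathcal V(\{a,b\})\qquad\text{or}\qquad e_a,e_b\in\mathcal V(\{a,b\}).\tag{1}$$
Indeed, if some $w\in\mathcal P$ has a nonzero sum, constant tuples give the second alternative. Otherwise, take $w\in\mathcal P$ with $w_i\neq0$, and put $a$ in slot $i$ and $b$ in all other slots. In particular, every tuple game is locally observable.

### 2.2 The spread and a lower bound

Suppose the adversary assigns a point $u_a\in\mathbb R^r$ to each arm and perturbs the arm's loss by $\langle u_a,z_t\rangle$. A contrast $v$ is then perturbed on the scale $\|\sum_av(a)u_a\|$. The adversary wants this to be large for every contrast the learner can form.

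**Definition 1 (Spread).** Set $\rho(1,r):=1$, and for $m\ge2$ let
$$\rho(m,r):=\max_{u_1,\dots,u_m\in\mathbb B^r}\ \min_{v\in\mathcal V([m]),\ \|v\|=1}\Big\|\sum_{a=1}^m v(a)u_a\Big\| .$$
Define $\Psi(k,r):=\max_{1\le m\le k}\sqrt m\,\rho(m,r)$.

**Proposition 1.** *In every tuple game, for all $r\ge1$ and $T\ge k$,*
$$R_T^*(k,r)\ge\frac{\Psi(k,r)}{46}\sqrt{\frac{T}{n\log(16kT)}} .$$

The proof, in Appendix E, hides one slightly better arm in an extremal configuration. The next two sections show that the adversary cannot do substantially better.

### 2.3 Examples

**Bandits.** Here $n=1$ and $\mathcal P=\mathbb R$.

**Dueling bandits.** Here $n=2$ and $\mathcal P$ is spanned by $(1,-1)$. Up to a factor of two in the loss, this is the linear dueling game of [1].

**Two-point feedback.** Here $n=2$ and $\mathcal P=\mathbb R^2$, so both losses are observed.

**Team duels.** Here $n=2h$, and $\mathcal P$ is spanned by the vector with $h$ entries $1$ followed by $h$ entries $-1$. The learner sees only the difference between two team totals.

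**Multiway comparisons.** Here $n\ge2$ and $\mathcal P=\{w:\sum_iw_i=0\}$, so all differences within the tuple are observed.

## 3 Exploration-by-Optimization with Learned Scales

Define the *oscillation* of $v\in\mathbb R^k$ by
$$\sigma(v):=\max_{s,t\in[T]}|\langle v,y_s-y_t\rangle| .$$
This is a seminorm, unknown to the learner. Contrasts of small oscillation are the informative ones. Our policy never estimates the hidden subspace. It treats each signal as nearly constant until it observes otherwise.

For each action, the policy stores a center $\mu_{\mathbf a}$ and a positive definite scale matrix $S_{\mathbf a}$. Given $p\in\Delta(\mathcal A)$ and $q\in\Delta([k])$, let
$$Q(p):=\sum_{\mathbf a}p(\mathbf a)M_{\mathbf a}S_{\mathbf a}^{-1}M_{\mathbf a}^\top,\qquad \Sigma_q:=\sum_aq(a)(x_a-Hq)(x_a-Hq)^\top,$$
$$\Lambda_q(p):=\operatorname{tr}\big(\Sigma_qQ(p)^\dagger\big).$$
Let $\mathcal N(q)$ be the set of distributions on tuples under which the arm in a uniformly random slot has law $q$. All of them have the same expected loss as $q$. With $\upsilon$ uniform on $\mathcal A$, the policy chooses its sampling distribution from
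$$\Xi_\gamma(q):=(1-2\gamma)\,\mathcal N(q)+\gamma\,\Delta(\mathcal A)+\gamma\,\upsilon .$$

The distribution $q$ is updated by mirror descent on $\Delta^\circ:=\{q\in\Delta([k]):\min_aq(a)\ge1/(kT)\}$. We use the Bregman divergence $D$ of
$$\mathcal R(q):=\frac1\eta\sum_aq(a)\log q(a)-\beta\sum_a\log q(a),\qquad \beta:=25nd .$$

**Algorithm 1.** Initialize $V=1$, $q_1$ uniform, $\mu_{\mathbf a}=0$ and $S_{\mathbf a}=I/d$. In each round $t$:

1. Set $\eta=\sqrt{\log k/(VT)}$ and $\gamma=\min\{1/4,\eta V\}$. Let $p_t$ minimize $\Lambda_{q_t}$ over $\Xi_\gamma(q_t)$. If the minimum exceeds $V$, double $V$, reset $q_t$ to uniform, and repeat this step.
2. Play $A_t\sim p_t$ and observe $\phi_t$.
3. Set $\hat y_t(a)=\langle x_a-Hq_t,\hat\ell_t\rangle$, where
$$\hat\ell_t=Q(p_t)^\dagger\Big(M_{A_t}S_{A_t}^{-1}(\phi_t-\mu_{A_t})+\sum_{\mathbf a}p_t(\mathbf a)M_{\mathbf a}S_{\mathbf a}^{-1}\mu_{\mathbf a}\Big).$$
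4. Let $q_{t+1}$ minimize $\langle q,\hat y_t\rangle+D(q,q_t)$ over $\Delta^\circ$.
5. If $A_t$ has never been played before, set $\mu_{A_t}=\phi_t$. Otherwise, if $\|\phi_t-\mu_{A_t}\|_{S_{A_t}^{-1}}>1$, add $(\phi_t-\mu_{A_t})(\phi_t-\mu_{A_t})^\top$ to $S_{A_t}$. In either of these cases, call the round a *surprise*.

Both optimization problems are convex and have size polynomial in the number of actions. We assume that they are solved exactly. The next lemma says that surprises are few and that the learned scales never greatly exceed the true ones. Proofs for this section are in Appendix B.

**Lemma 1.** *Let $N:=2n\log_2(6nd)$. Each action causes at most $N+1$ surprises. At all times, and for all $\mathbf a$ and $z$,*
$$\|z\|_{S_{\mathbf a}}\le\tau(E_{\mathbf a}z),\qquad\text{where}\quad\tau(v):=\sqrt{\|v\|^2/d+N\sigma(v)^2}.$$

An underestimated scale does not bias the loss estimates. It only inflates their variance, and the excess can be charged to the surprises.

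**Proposition 2.** *Suppose that a deterministic number $\bar\Lambda\ge1$ bounds every minimum computed in Step 1. Then*
$$R_T\le35\sqrt{\bar\Lambda T\log k}+25ndk\log T\,\log_2(4\bar\Lambda)+4ndk^n(N+1)+2 .$$

## 4 Low-Dimensional Loss Sequences

It remains to bound the value of the design problem. For $2\le m\le k$, let
$$\delta_m:=\max_{S\subseteq[k],\,|S|=m}\ \min_{v\in\mathcal V(S),\,\|v\|=1}\sigma(v),\qquad\text{and set}\qquad\mathcal D:=1+\sum_{m=2}^d\frac{\delta_m}{\sqrt m}.$$
Thus any $m$ arms support a unit contrast of oscillation at most $\delta_m$.

**Lemma 2.** *Let $B:=\lfloor\log_2(4kT)\rfloor$ and $\Gamma:=30\sqrt{BN}\,\mathcal D$. Every minimum computed in Step 1 is at most $2\Gamma^2$.*

We sketch the argument here and give the proofs for this section in Appendix C. By duality, a large value yields a Euclidean embedding of the arms that has a large nuclear norm, although every contrast of small oscillation is mapped to a short vector. If the $j$-th singular value of this embedding is large, restricted invertibility finds about $j/4$ arms on which *no* unit linear combination is short. These arms nevertheless support a contrast of small oscillation. This bounds each singular value, and summing the bounds gives the lemma.

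**Theorem 1.** *In every tuple game and against every loss sequence, Algorithm 1 satisfies*
$$R_T\lesssim\mathcal D\sqrt{nT}\,L^{3/2}+n^2dk^nL^2 .$$

For a sequence of dimension $r$, John's theorem bounds $\delta_m$ in terms of the spread. This gives our main result.

**Theorem 2.** *In every tuple game and against every sequence of dimension at most $r$, where $r\ge1$, Algorithm 1 satisfies*
$$R_T\lesssim\Psi(d,r)\sqrt{nrT}\,L^{5/2}+n^2dk^nL^2 .$$
*Consequently, for fixed $n$ and $r$, every pattern, and all $T\ge k^{2n+2}$,*
$$R_T^*(k,r)=\tilde\Theta\big(\Psi(k,r)\sqrt T\big).$$

We now return to the examples. In these, $\asymp$ hides constants depending on $n$ and $r$. The calculations are in Appendix D.

**Bandits.** The spread equals one, so $\Psi(k,r)=\sqrt k$ for every $r\ge1$.

**Dueling bandits.** The spread is a packing distance, and $\rho(m,r)\asymp m^{-1/r}$. In this case no constant depends on $r$. For every feature set and every $r\ge1$,
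$$R_T=\tilde O\big(d^{(1/2-1/r)_+}\sqrt T+dk^2\big).\tag{2}$$
Moreover, $R_T^*(k,r)=\tilde\Theta(k^{(1/2-1/r)_+}\sqrt T)$ uniformly in $r$ when $T\ge k^6$. The rate is $\sqrt T$ for $r\le2$, then $k^{1/6}\sqrt T$ for $r=3$ and $k^{1/4}\sqrt T$ for $r=4$. It reaches $\sqrt{kT}$ by $r=\lceil\log k\rceil$.

The bound is stable under perturbation. If the vectors $y_t$ are within $\varepsilon\le1$ of an $r$-dimensional affine subspace in the supremum norm, (2) increases by only $\tilde O(\varepsilon\sqrt{dT})$.

**Two-point feedback.** Here $\rho(m,r)\asymp m^{-1/(r-1)}$ for $r\ge2$. Seeing both losses instead of their difference is worth exactly one dimension.

**Team duels.** Here $\rho(m,r)\asymp m^{-h/r}$. The signal is still a single number, yet teams of size $h\ge r/2$ remove the polynomial dependence on $k$ from the leading term.

**Multiway comparisons.** The spread measures how far $m$ points can be from containing $n$ affinely dependent ones. For $n=3$, it is a variant of Heilbronn's triangle problem [21] in $\mathbb R^r$, with width in place of area. For $r\ge n-1$ we show that
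$$c_{n,r}\,m^{-\frac{n-1}{r-n+2}}\le\rho(m,r)\le C_{n,r}\,m^{-\lfloor n/2\rfloor/r}.\tag{3}$$
The leading term therefore grows polynomially in $k$ if $r>3n-4$, and it does not if $r\le2\lfloor n/2\rfloor$. Comparing $\Theta(r)$ arms per round is both necessary and sufficient to neutralize $r$ hidden dimensions.

## 5 Limitations and Future Work

Our bounds match only once $T$ exceeds a polynomial in the number of actions. The additive term comes mainly from learning each action's scale separately, and we do not claim that it is optimal. For multiway comparisons with $n\ge3$, Theorem 2 reduces the exponent to a problem in discrete geometry that (3) solves only in part.

We measure affine dimension. Sequences of linear rank at most $r$ lie between our classes $r-1$ and $r$, and their exact exponent remains to be found. It would also be interesting to ask the same question for games that are not symmetric in the arms, such as feedback graphs.

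## A Auxiliary Results

We use the following case of the restricted invertibility theorem of Spielman and Srivastava [18]. If $b_1,\dots,b_K\in\mathbb R^j$ satisfy $\sum_ib_ib_i^\top=I_j$, then some $\lfloor j/4\rfloor$ of them have Gram matrix at least $\frac{j}{4K}I$. A weighted form follows by splitting vectors, as in [19].

**Lemma 3.** *Let $\sum_{a=1}^kb_ab_a^\top=I_j$, and let $\omega\in\Delta([k])$ be positive. There is a set $J$ of $\lfloor j/4\rfloor$ indices such that, for all real coefficients $z_a$,*
$$\Big\|\sum_{a\in J}z_ab_a\Big\|^2\ge\frac j8\sum_{a\in J}\omega(a)z_a^2 .$$

*Proof.* Replace $b_a$ by $K_a=\lceil k\omega(a)\rceil$ copies of $b_a/\sqrt{K_a}$. This preserves the decomposition of the identity and produces at most $2k$ vectors. Apply the cited theorem. The selected vectors are linearly independent, so they come from distinct indices, which form a set $J$. The Gram matrix bound gives $\|\sum_Jz_ab_a\|^2\ge\frac j{8k}\sum_JK_az_a^2$, and $K_a\ge k\omega(a)$. ∎

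**Lemma 4.** *Run Step 4 from the uniform distribution with a fixed $\eta$. If $\eta q_t(a)\hat y_t(a)^2\le\beta$ for all $t$ and $a$, then for every $q^*\in\Delta^\circ$ and any number of rounds,*
$$\sum_t\langle q_t-q^*,\hat y_t\rangle\le\frac{\log k}\eta+\beta k\log T+\eta\sum_t\sum_aq_t(a)\hat y_t(a)^2 .$$

*Proof.* The three-point inequality for mirror descent bounds the left side by
$$D(q^*,q_1)+\sum_t\big(\langle q_t-q_{t+1},\hat y_t\rangle-D(q_{t+1},q_t)\big).$$
Since $q_1$ is uniform, $D(q^*,q_1)=\mathcal R(q^*)-\mathcal R(q_1)\le\eta^{-1}\log k+\beta k\log T$.

The remaining terms separate over coordinates. Write $q=q_t(a)$ and $y=\hat y_t(a)$, and consider the concave function $f(x)=(q-x)y-D(x,q)$ for $x>0$, where $D$ now denotes the scalar divergence. By the hypothesis and the arithmetic–geometric mean inequality,
$$|y|\le\sqrt{\frac\beta{\eta q}}\le\frac{\log2}\eta+\frac\beta{2q}.$$
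Hence $f'(2q)=-y-\eta^{-1}\log2-\beta/(2q)\le0$, and it suffices to bound $f$ on $(0,2q]$. On this interval $D(x,q)\ge(x-q)^2/(4\eta q)$, so $f(x)\le\eta qy^2$. ∎

## B Proofs of Section 3

**Proof of Lemma 1.** Fix an action whose signal has dimension $s$. If $s=0$, only its first play is a surprise, so let $1\le s\le n$. Each update at least doubles $\det S_{\mathbf a}$ and adds at most $4n$ to its trace. After $j$ updates,
$$2^j\le\det(dS_{\mathbf a})\le(1+4ndj/s)^s\le(1+4dj)^n .$$
Put $x=j/n$. If $x\ge1$, then $2^x\le5ndx\le6nd\,2^{x/2}$, so $j\le N$. If $x<1$, this is immediate. The first play accounts for one further surprise.

Each update adds to $\|z\|_{S_{\mathbf a}}^2$ a term $\langle E_{\mathbf a}z,y_t-y_{t'}\rangle^2\le\sigma(E_{\mathbf a}z)^2$, where $t'$ is the round of the first play. The initial value is $\|z\|^2/d=\|E_{\mathbf a}z\|^2/d$. This proves the second claim. ∎

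**Proof of Proposition 2.** The threshold $V$ never exceeds $2\bar\Lambda$. If $T<32\bar\Lambda\log k$, the claim follows from $R_T\le2T$. We may therefore assume that $\gamma=\eta V\le1/4$ throughout.

Fix a round, and abbreviate $Q=Q(p_t)$ and $\Sigma=\Sigma_{q_t}$. Let $\mathbb E_t$ denote expectation given the past. All centers and scales below are those in force before Step 5.

*Unbiasedness.* Since $p_t$ has full support, the column space of $Q$ is the span $\mathcal U$ of the columns of all the $M_{\mathbf a}$. By (1), $\mathcal U$ contains every $x_a-x_b$. The centers cancel in expectation, so $\mathbb E_t\hat\ell_t=Q^\dagger Q\ell_t$ is the projection of $\ell_t$ onto $\mathcal U$. It follows that
$$\mathbb E_t\hat y_t(a)=y_t(a)-\langle q_t,y_t\rangle,\qquad\|\mathbb E_t\hat\ell_t\|_\Sigma^2\le1 .$$

*Variance.* Define $g(\mathbf a):=\|\Sigma^{1/2}Q^\dagger M_{\mathbf a}S_{\mathbf a}^{-1/2}\|_F^2$. The gradient of $\Lambda_{q_t}$ at $p_t$ is $-g$, and
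$$\langle p_t,g\rangle=\operatorname{tr}(\Sigma Q^\dagger QQ^\dagger)=\Lambda_{q_t}(p_t)\le V .$$
Optimality gives $\langle p,g\rangle\le V$ for every $p\in\Xi_\gamma(q_t)$. For each $\mathbf a$, some such $p$ has $p(\mathbf a)\ge\gamma$. Hence $\eta g(\mathbf a)\le\eta V/\gamma=1$ for all $\mathbf a$.

Let $\xi:=Q^\dagger M_{A_t}S_{A_t}^{-1}(\phi_t-\mu_{A_t})$, so that $\hat\ell_t=\mathbb E_t\hat\ell_t+\xi-\mathbb E_t\xi$. We have
$$\|\xi\|_\Sigma^2\le g(A_t)\,\|\phi_t-\mu_{A_t}\|^2_{S_{A_t}^{-1}}.$$
The last factor is always at most $4nd$, and it is at most one unless the round is a surprise. Therefore
$$\eta\|\xi\|_\Sigma^2\le4nd,\qquad\eta\|\xi\|_\Sigma^2\le\eta g(A_t)+4nd\,\mathbb 1\{\text{surprise}\}.$$

Note that $\sum_aq_t(a)\hat y_t(a)^2=\|\hat\ell_t\|_\Sigma^2$. The first inequality holds for every realization of $A_t$, so $\sqrt\eta\,\|\hat\ell_t\|_\Sigma\le1+4\sqrt{nd}\le\sqrt\beta$. This verifies the hypothesis of Lemma 4. The second inequality gives
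$$\eta\,\mathbb E_t\|\hat\ell_t\|_\Sigma^2\le\eta+\eta\,\mathbb E_t\|\xi\|_\Sigma^2\le2\eta V+4nd\,\mathbb P_t(\text{surprise}).\tag{4}$$

*Summation.* Let $a^*$ be a best arm and $q^*=(1-1/T)e_{a^*}+\mathbf 1/(kT)$. Comparing with $q^*$ instead of $a^*$ costs at most $2$ in total. By the definition of $\Xi_\gamma$, the expected loss of $p_t$ is at most $\langle q_t,y_t\rangle+4\gamma$.

Call the rounds played with a given value of $V$ an epoch. The epoch of round $t$ is determined by the past. Apply Lemma 4 pathwise in each epoch, take expectations, and use unbiasedness and (4). Apart from surprises, the epoch with threshold $V$ contributes at most
$$\frac{\log k}\eta+\beta k\log T+2\eta VT+4\gamma T=7\sqrt{VT\log k}+\beta k\log T .$$
The thresholds are powers of two not exceeding $2\bar\Lambda$. There are at most $\log_2(4\bar\Lambda)$ of them, and their square roots sum to at most $5\sqrt{\bar\Lambda}$. Centers and scales are never reset, so Lemma 1 bounds the total number of surprises by $k^n(N+1)$. Adding these contributions proves the proposition. ∎

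## C Proofs of Section 4

**Proof of Lemma 2.** Fix $q\in\Delta^\circ$ and the current scales, and write $\Sigma=\Sigma_q$.

*Step 1: duality.* For a positive semidefinite matrix $Q$, let
$$\Phi(Q):=\sup_{F\in\mathbb R^{d\times d}}\big\{2\operatorname{tr}(F\Sigma^{1/2})-\operatorname{tr}(FQF^\top)\big\}.$$
This equals $\operatorname{tr}(\Sigma Q^\dagger)$ when the column space of $Q$ contains that of $\Sigma$. It is nonincreasing in $Q$ and homogeneous of degree $-1$. Since $1-2\gamma\ge1/2$, it suffices to find $p\in\mathcal N(q)$ with $\Phi(Q(p))\le\Gamma^2$.

The set $\mathcal N(q)$ is compact and convex. It is nonempty, because one may draw $a\sim q$ and play $(a,\dots,a)$. Sion's minimax theorem gives
$$\min_{p\in\mathcal N(q)}\Phi(Q(p))=\sup_F\big\{2\operatorname{tr}(F\Sigma^{1/2})-G(F)\big\},$$
where
$$G(F):=\max_{p\in\mathcal N(q)}\sum_{\mathbf a}p(\mathbf a)\|FM_{\mathbf a}S_{\mathbf a}^{-1/2}\|_F^2 .$$
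We will show that $G(F)\le1$ implies $\operatorname{tr}(F\Sigma^{1/2})\le\Gamma$. By homogeneity, the expression in braces is then at most $2\Gamma\sqrt{G(F)}-G(F)\le\Gamma^2$ for every $F$.

Fix $F$ with $G(F)\le1$. The constraints defining $\mathcal N(q)$ are $p\ge0$ and $\sum_{\mathbf a}p(\mathbf a)\frac1n\sum_ie_{a_i}=q$. Linear programming duality provides $c^0\in\mathbb R^k$ with $\langle q,c^0\rangle\le1$ and
$$\|FM_{\mathbf a}S_{\mathbf a}^{-1/2}\|_F^2\le\frac1n\sum_ic^0_{a_i}\qquad\text{for all }\mathbf a .$$
Constant tuples show that $c^0\ge0$. Put $c_a=1+c^0_a$. Then $\langle q,c\rangle\le2$, and $1\le c_a\le2kT$ because $q\in\Delta^\circ$.

Let $f_a:=Fx_a$. If $v=E_{\mathbf a}z$, then $\sum_av(a)f_a=FM_{\mathbf a}S_{\mathbf a}^{-1/2}S_{\mathbf a}^{1/2}z$. Lemma 1 therefore gives
$$\Big\|\sum_av(a)f_a\Big\|^2\le\tau(v)^2\max_{a\in S}c_a\qquad\text{for all }S\subseteq[k]\text{ and }v\in\mathcal V(S).\tag{5}$$
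Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $F\Sigma F^\top$. The trace is at most the nuclear norm, so $\operatorname{tr}(F\Sigma^{1/2})\le\sum_j\sqrt{\lambda_j}$.

*Step 2: the first eigenvalues.* Let $o$ be an arm with the smallest value of $c$. The function $\tau$ is a norm, and $\tau(e_a)^2\le1+4N\le5N$. Under either alternative in (1), inequality (5) yields $\|f_a-f_o\|\le2\sqrt{5Nc_a}$. Hence
$$\sum_j\lambda_j\le\sum_aq(a)\|f_a-f_o\|^2\le40N .$$
By the Cauchy–Schwarz inequality,
$$\sum_{j<8B}\sqrt{\lambda_j}\le18\sqrt{BN}.\tag{6}$$

*Step 3: the remaining eigenvalues.* Fix $j\ge8B$ with $\lambda_j>0$, and let $m=\lfloor j/(4B)\rfloor$, so that $2\le m\le d$. The matrix $A=\sum_aq(a)f_af_a^\top$ dominates $F\Sigma F^\top$, so its $j$-th eigenvalue is at least $\lambda_j$. Whitening its top $j$ eigendirections gives $W\in\mathbb R^{j\times d}$ with $WAW^\top=I_j$ and operator norm at most $\lambda_j^{-1/2}$.

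Apply Lemma 3 to $b_a=\sqrt{q(a)}\,Wf_a$ and $\omega(a)=q(a)c_a/\langle q,c\rangle$. We obtain a set $J$ of size $\lfloor j/4\rfloor\ge Bm$. For every $v$ supported on $J$, the choice $z_a=v(a)/\sqrt{q(a)}$ gives
$$\Big\|\sum_av(a)f_a\Big\|^2\ge\lambda_j\Big\|\sum_{a\in J}z_ab_a\Big\|^2\ge\frac{j\lambda_j}{16}\sum_ac_av(a)^2 .\tag{7}$$

The numbers $c_a$ lie in at most $B$ intervals of the form $[2^i,2^{i+1})$. Thus $J$ contains a set $S$ of $m$ arms whose values $c_a$ lie in the same interval $[2^i,2^{i+1})$. By the definition of $\delta_m$, there is a unit vector $v\in\mathcal V(S)$ with $\sigma(v)\le\delta_m$. Comparing (5) and (7) for this $v$ gives
$$\frac{j\lambda_j}{16}\,2^i\le2^{i+1}\Big(\frac1d+N\delta_m^2\Big),$$
and therefore
$$\sqrt{\lambda_j}\le\sqrt{\frac{32}j}\,\big(d^{-1/2}+\sqrt N\,\delta_m\big).$$

Each $m$ arises from at most $4B$ indices $j$, all of them at least $4Bm$. Since $\sum_{j\le d}j^{-1/2}\le2\sqrt d$,
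$$\sum_{j\ge8B}\sqrt{\lambda_j}\le12+12\sqrt{BN}\sum_{m=2}^d\frac{\delta_m}{\sqrt m}.$$
Together with (6), this gives $\sum_j\sqrt{\lambda_j}\le30\sqrt{BN}\,\mathcal D=\Gamma$. ∎

**Proof of Theorem 1.** The adversary is oblivious, so $\Gamma$ is deterministic. Apply Proposition 2 with $\bar\Lambda=2\Gamma^2$. Since $d\le k$, we have $B\lesssim L$ and $N\lesssim nL$. A unit contrast has at most $n$ nonzero entries, so $\delta_m\le2\sqrt n$. Consequently $\mathcal D\le1+4\sqrt{nd}$ and $\log_2(4\bar\Lambda)\lesssim L$. Substituting these estimates gives the bound. ∎

**Proof of Theorem 2.** The set $K=\operatorname{conv}\{y_s-y_t:s,t\in[T]\}$ is symmetric, has dimension at most $r$, and lies in $[-2,2]^k$. Its support function is $\sigma$. By John's theorem, there is $U\in\mathbb R^{k\times r}$ with
$$U\mathbb B^r\subseteq K\subseteq\sqrt r\,U\mathbb B^r .$$
The first inclusion shows that the rows $u_a$ of $U$ have norm at most $2$. The second gives $\sigma(v)\le\sqrt r\,\|\sum_av(a)u_a\|$.

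Applying Definition 1 to any $m$ of the points $u_a/2$ shows that $\delta_m\le2\sqrt r\,\rho(m,r)$. Hence
$$\mathcal D\le1+2\sqrt r\,\Psi(d,r)\sum_{m=2}^d\frac1m\lesssim\sqrt r\,\Psi(d,r)\,L ,$$
and Theorem 1 gives the first claim. If $d=k$ and $T\ge k^{2n+2}$, then $dk^n\le\sqrt T$. As $\Psi\ge1$, the second claim follows from the first and Proposition 1. ∎

## D Examples – Continued

We use two standard volume estimates. The ball $\mathbb B^r$ contains $m$ points at mutual distances at least $m^{-1/r}$. Among any $m\ge2$ points in a ball of radius $R$ in a normed space of dimension at most $r$, two are within distance $4Rm^{-1/r}$.

**Bandits.** The unit contrasts are $\pm e_a$, so $\rho(m,r)=1$.

**Dueling bandits.** The unit contrasts are $(e_a-e_b)/\sqrt2$. The first volume estimate gives $\rho(m,r)\ge m^{-1/r}/\sqrt2$, and Proposition 1 then gives the lower bound uniformly in $r$. The second estimate gives $\rho(m,r)\le3m^{-1/r}$.

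For (2), apply the second estimate to the quotient of $\mathbb R^k$ by the kernel of $\sigma$. This space has dimension at most $r$, and $\sigma(e_a)\le2$. Therefore $\delta_m\le6m^{-1/r}$ and
$$\mathcal D\le1+6\sum_{m=2}^dm^{-1/2-1/r}\lesssim d^{(1/2-1/r)_+}\log(2d).$$
Theorem 1 now gives (2).

Suppose instead that $\|y_t-y_t'\|_\infty\le\varepsilon\le1$ for a sequence $(y'_t)$ of dimension at most $r$, with oscillation $\sigma'$. Then $\sigma(v)\le\sigma'(v)+2\varepsilon\|v\|_1$ and $\sigma'(e_a)\le4$. Hence $\delta_m\lesssim m^{-1/r}+\varepsilon$, which adds $O(\varepsilon\sqrt d)$ to the bound on $\mathcal D$.

**Two-point feedback.** Every vector with at most two nonzero entries is a contrast. Let $r\ge2$.

For the upper bound, we may assume that all $u_a$ are nonzero. Two of the directions $u_a/\|u_a\|$ on the unit sphere are within distance $C_rm^{-1/(r-1)}$. For that pair, the unit vector $v$ proportional to $\|u_b\|e_a-\|u_a\|e_b$ satisfies $\|v(a)u_a+v(b)u_b\|\le C_rm^{-1/(r-1)}$.

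For the lower bound, take $u_a=(1,\pi_a)/\sqrt2$, where the points $\pi_a\in\mathbb B^{r-1}$ have mutual distances at least $\zeta=m^{-1/(r-1)}$. Consider a unit pair of coefficients $(v_1,v_2)$, ordered so that $|v_1|\ge1/\sqrt2$. The identity
$$v_1\pi_a+v_2\pi_b=v_1(\pi_a-\pi_b)+(v_1+v_2)\pi_b$$
shows that $|v_1+v_2|+\|v_1\pi_a+v_2\pi_b\|\ge\zeta/\sqrt2$. Thus $\|v_1u_a+v_2u_b\|\ge\zeta/3$.

**Team duels.** The nonzero contrasts are multiples of differences between the count vectors of two distinct multisets of size $h$. Such a difference has norm between $1$ and $2h$. There are at least $m^h/h!$ multisets, and the corresponding sums of points lie in $h\mathbb B^r$. The second volume estimate gives $\rho(m,r)\le C_{h,r}m^{-h/r}$.

For the lower bound, the case $h=1$ was treated above, so let $h\ge2$. The Bose–Chowla theorem [20] states that for every prime $p$ there are $p$ integers in $[1,p^h-1]$ whose multisets of size $h$ have distinct sums. Choose $m\le p\le2m$ and keep $m$ of these integers. Write each of them with $r$ digits in base $b=\lceil(2m)^{h/r}\rceil$.

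A sum of digit vectors determines the sum of the integers. Distinct multisets therefore have distinct vector sums, which are at distance at least one. Dividing the digit vectors by $b\sqrt r$ places them in $\mathbb B^r$ and gives $\rho(m,r)\ge1/(2hb\sqrt r)$.

**Multiway comparisons.** The contrasts include those of team duels with $h=\lfloor n/2\rfloor$. This proves the upper bound in (3).

For the lower bound, we may assume $m\ge n$, since the spread is nonincreasing for $m\ge2$. Draw $2m$ independent uniform points from $\mathbb B^r$. Call an $n$-subset bad if one of its points is within distance $\zeta$ of the affine hull of the others. That hull has dimension at most $n-2$, so a given subset is bad with probability at most $C_{n,r}\zeta^{r-n+2}$.

Take $\zeta=c_{n,r}m^{-(n-1)/(r-n+2)}$ with a sufficiently small constant. The expected number of bad subsets is then at most $m$. In some realization, deleting one point from each bad subset leaves at least $m$ points with no bad subset.

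A unit contrast $v$ on these points sums to zero, has at most $n$ nonzero entries, and has an entry with $|v(a)|\ge n^{-1/2}$. The vector $\sum_bv(b)u_b/v(a)$ is the difference between $u_a$ and an affine combination of at most $n-1$ other points. Hence $\|\sum_bv(b)u_b\|\ge\zeta/\sqrt n$.

## E Lower Bounds

**Proof of Proposition 1.** We use Gaussian noise in the loss vector followed by truncation, as in [1, 8]. Our truncation preserves the affine subspace. We prove the bound separately for each $m$ in the definition of $\Psi$.

For $m=1$, let $y_t=\pm e_1$ with independent uniform signs. Every policy has expected loss zero. By Khintchine's inequality, the best arm has expected total loss at most $-\sqrt{T/8}$, which suffices.

Now let $m\ge2$ and $\rho:=\rho(m,r)>0$. The adversary can make all arms $a>m$ exact copies of arm $m$. This preserves the dimension and turns any policy for $k$ arms into a policy for $m$ arms. We may therefore work with $m$ arms.

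Let $U\in\mathbb R^{m\times r}$ have as its rows a maximizing configuration in Definition 1. Set
$$s^2=\frac1{8\log(16kT)},\qquad\epsilon=\frac{s\rho}2\sqrt{\frac m{nT}} .$$
Since $\rho\le\sqrt n$ and $T\ge m$, we have $\epsilon\le1/2$. Let $z_t\sim N(0,s^2I_r)$ be independent. In environment $0$ the losses are $Uz_t$, and in environment $a\in[m]$ they are $Uz_t-\epsilon e_a$. For a fixed policy, let $\mathbb P_0$ and $\mathbb P_a$ be the corresponding laws of the interaction.

The signal of a tuple $\mathbf b$ is Gaussian with covariance $s^2E_{\mathbf b}^\top UU^\top E_{\mathbf b}\succeq s^2\rho^2I$. Its divergence between environments $0$ and $a$ is therefore at most
$$\frac{\epsilon^2\|E_{\mathbf b}^\top e_a\|^2}{2s^2\rho^2}.$$
Since $\sum_a\|E_{\mathbf b}^\top e_a\|^2\le n$, the chain rule gives
$$\frac1m\sum_{a=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\epsilon^2nT}{2ms^2\rho^2}=\frac18 .$$
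Let $\nu_a\in[0,1]$ be the fraction of all $nT$ slots occupied by arm $a$. By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_a\mathbb E_a\nu_a\le\frac1m+\frac14\le\frac34 .$$

Finally, replace $z_t$ by zero whenever $\|Uz_t\|_\infty>1/2$. The losses in environment $a$ now lie in $[-1,1]^m$ and in the affine subspace $-\epsilon e_a+U\mathbb R^r$. The noise remains centered by symmetry. Some replacement occurs with probability at most $2mTe^{-1/(8s^2)}\le1/8$. Coupling the two interactions shows that $\frac1m\sum_a\mathbb E_a\nu_a\le7/8$ after truncation.

The expected regret in the truncated environment $a$ is at least $\epsilon T(1-\mathbb E_a\nu_a)$. Averaging over $a$, some admissible sequence forces regret at least
$$\frac{\epsilon T}8\ge\frac{\sqrt m\,\rho}{46}\sqrt{\frac T{n\log(16kT)}} .$$
The matrix $U$ is the same in all these environments, so the argument remains valid when it is revealed to the learner. ∎
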